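# Correcting Meta-Analyses for Publication Bias When the Selection Ratios Are Unknown: Consistency and Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Theoretical results
   - 1.1. Consistency without knowledge of the selection process
   - 1.2. Limiting distribution and confidence intervals
   - 1.3. Optimality of the rate and the constant
   - 1.4. What mean-independence adds
2. Computation and limitations

## 1. Theoretical results

### 1.1. Consistency without knowledge of the selection process

Mathur & VanderWeele (2020, Supplement, Theorem 1.1) proved that an inverse-probability-weighted mean is consistent when publication bias acts at one known significance threshold and the analyst supplies the true selection ratio $\eta$. We show that, if the underlying $z$-statistics have a mildly smooth density, none of this information is needed. The number of thresholds, their locations and the selection ratios may all be unknown (Theorem 1.1).

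With normal within-study errors and $k$ published studies, our estimator is asymptotically normal at the rate $(\log k)^{1/4}/\sqrt{k}$, with an explicit variance (Theorem 1.2). The joint distribution of true effects and standard errors is restricted only by moment conditions. No estimator improves on this rate or its constant in the local minimax sense (Theorem 1.3). We also find the optimal constant when effects are mean-independent of standard errors (Theorem 1.4).

This subsection defines the estimator, proves three supporting lemmas and a corollary, and then establishes consistency.

**Notation and assumptions** Underlying studies are independent and identically distributed. Each has a point estimate $\widehat\theta^*$, a standard error $\sigma^*$ and a statistic $Z^*=\widehat\theta^*/\sigma^*$. Thresholds $-\infty=c_0<c_1<\dots<c_J<c_{J+1}=\infty$ divide the line into cells $\mathcal C_l=(c_l,c_{l+1}]$. Let $\eta(z)=\eta_l>0$ on $\mathcal C_l$, with $\eta_J=1$, and let $\beta_j=\log(\eta_{j-1}/\eta_j)\neq0$. One-tailed selection is the case $J=1$, $c_1=1.96$, $\eta_0=\eta$.

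An arbitrary unknown function $s\ge0$ describes additional selection on the standard error. Let $Q$ be the law of an underlying study reweighted in proportion to $s(\sigma^*)$; we omit asterisks under $Q$. Let $w=w(\sigma)$ be a fixed meta-analytic weight, such as $\sigma^{-2}$. We assume that publication decisions are independent and that:

$$P(\text{published}\mid\widehat\theta^*,\sigma^*)=s(\sigma^*)/\eta(Z^*)\tag{B1}$$

$$\text{under }Q,\ Z\text{ has an absolutely continuous density }f\text{ with }f'\in L^2\text{ and }f(c_j)>0\ \ (1\le j\le J)\tag{B2}$$

$$E_Q\big[|w|(1+|\widehat\theta|)\big]<\infty,\qquad E_Q[w]>0\tag{B3}$$

For results beyond consistency, we also assume that, given the true effect $\theta^*$:

$$\widehat\theta^*\mid\theta^*,\sigma^*\sim N\big(\theta^*,(\sigma^*)^2\big)\tag{B4}$$

Assumption (B1) is a multi-step version of Mathur and VanderWeele's selection mechanism. Assumption (B2) replaces knowledge of $\eta$. Some such condition is necessary, because with equal standard errors and an unrestricted $f$, every published distribution is compatible with every $\eta$. Under (B2), $f$ is bounded, is Hölder continuous of order $1/2$, and vanishes at infinity. Assumption (B4) implies (B2), with $\|f'\|_2\le\|\phi'\|_2$, where $\phi$ is the standard normal density.

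We condition on the number $k$ of published studies $(\widehat\theta_i,\sigma_i)$. By (B1), they are independent draws from the law determined by

$$E\big[\eta(Z)\psi(\widehat\theta,\sigma)\big]=\kappa\,E_Q\big[\psi(\widehat\theta,\sigma)\big],\qquad \kappa=1/E_Q[1/\eta(Z)].\tag{1.1}$$

The published $z$-statistics thus have density $p=\kappa f/\eta$. Its one-sided limits at $c_j$ are $p_j^-=\kappa f(c_j)/\eta_{j-1}$ and $p_j^+=\kappa f(c_j)/\eta_j$. The estimand is

$$\mu=E_Q[w\widehat\theta\,]/E_Q[w],$$

which is the limit of the weighted mean that uses the true $\eta(\cdot)$. It equals the population mean $E[\widehat\theta^*]$, whatever $s$ and $w$ are, under Mathur and VanderWeele's mean-independence assumption:

$$E[\widehat\theta^*\mid\sigma^*]=E[\widehat\theta^*]\tag{A1}$$

It also equals $E[\widehat\theta^*]$ without (A1) if $s$ and $w$ are constant. We impose (A1) only where stated.

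For uniform statements, let $\mathcal P_R$ be the class of models satisfying (B1), (B4) and

$$J\le R,\quad |c_j|\le R,\quad c_{j+1}-c_j\ge R^{-1},\quad R^{-1}\le|\beta_j|\le R,\quad f(c_j)\ge R^{-1}\quad(1\le j\le J),$$

$$E_Q[w]\ge R^{-1},\qquad E_Q[w^2(1+\widehat\theta^2)]\le R.$$

Lemmas 1.2–1.4 and Corollary 1.1 hold both for a fixed model satisfying (B1)–(B3) and along any sequence in $\mathcal P_R$. The letter $C$ denotes constants that do not depend on $k$. We write $\mathcal F\psi(\omega)=\int\psi(x)e^{i\omega x}dx$ and

$$T=\sqrt{\log k},\qquad \delta=\sqrt{T/k}=(\log k)^{1/4}/\sqrt k,\qquad \Delta=k^{-2/3}.$$

**The estimator** Put $\lambda(\omega)=\frac1{2\pi}\log\left|\frac{1+\omega}{1-\omega}\right|$. For real $\gamma$, define a smoothed step, its residual and a rescaled residual:

$$g_\gamma(x)=\frac12+\frac1\pi\int_0^1\frac{\sin\{\omega x+\gamma\lambda(\omega)\}}{\omega}\,d\omega,\qquad r_\gamma(x)=\mathbb 1\{x>0\}-g_\gamma(x),\qquad h_\gamma(x)=e^{\gamma\,\mathrm{sgn}(x)/2}\,r_\gamma(x).$$

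We will see that $h_\gamma$ contains only high frequencies. Correct weights remove the jumps from the published density, and so make it nearly orthogonal to $h_\gamma(T(\cdot-c_j))$. This suggests three steps.

1. *Thresholds.* Let $N_n$ count the $Z_i$ in the bin $(n\Delta,(n+1)\Delta]$. Flag bin $n$ if $|N_{n+1}-N_{n-1}|>k^{1/4}$. Let $\widehat c_1<\dots<\widehat c_{\widehat J}$ be the midpoints of the maximal runs of flagged bins, and let $\widehat{\mathcal C}_l$ be the resulting cells.

2. *Weights.* Given $\gamma_1,\dots,\gamma_{\widehat J}$, solve the following linear system for $x_0,\dots,x_{\widehat J}$, with $x_{\widehat J}=1$:
$$\sum_{l=0}^{\widehat J}x_l\sum_{i:\,Z_i\in\widehat{\mathcal C}_l}h_{\gamma_j}\big(T(Z_i-\widehat c_j)\big)=0,\qquad j=1,\dots,\widehat J.\tag{1.2}$$
First take every $\gamma_j=0$ and set $\widetilde\beta_j=\log(x_{j-1}/x_j)$. Then take $\gamma_j=\widetilde\beta_j$ and call the solution $(\widehat\eta_l)$. Let $\widehat\eta(z)=\widehat\eta_l$ on $\widehat{\mathcal C}_l$ and $\widehat\beta_j=\log(\widehat\eta_{j-1}/\widehat\eta_j)$.

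3. *Mean.* Set
$$\widehat\mu=\frac{\sum_i\widehat\eta(Z_i)\,w_i\,\widehat\theta_i}{\sum_i\widehat\eta(Z_i)\,w_i}.$$

If a step is undefined, which we show has vanishing probability, $\widehat\mu$ may be set arbitrarily. If the thresholds are known, Step 1 is skipped, and the lower bounds on $|\beta_j|$ are then unnecessary throughout.

The first lemma collects the properties of these functions. Let

$$m(\gamma)=\frac{\gamma}{2\pi\sinh(\gamma/2)},\qquad m(0)=\frac1\pi.$$

**Lemma 1.1** (Properties of the smoothed step)**.** *Uniformly for $\gamma$ in a bounded set:*

*(a) $g_\gamma$ and $\partial_\gamma g_\gamma$ are bounded, and $g_\gamma$ is $(1/\pi)$-Lipschitz. Also, $L*g_\gamma=g_\gamma$ for every Schwartz function $L$ with $\mathcal FL=1$ on $[-1,1]$.*

*(b) $\mathcal Fh_\gamma(\omega)=i\omega^{-1}e^{-i\gamma\lambda(\omega)}\mathbb 1\{|\omega|>1\}$. Both $h_\gamma$ and $\partial_\gamma h_\gamma$ are bounded in $L^2$.*

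*(c) $h_\gamma=-H_\gamma'$, where $H_\gamma$ is bounded in $L^2$ and $L^\infty$, tends to zero at $\pm\infty$, and satisfies $H_\gamma(0)=m(\gamma)$.*

*(d) $\int h_\gamma r_\gamma=m(\gamma)$.*

*Proof.* Write $\varphi=\omega x+\gamma\lambda(\omega)$, which is odd in $\omega$. The function $g_0$ is bounded because the sine integral is. We have

$$g_\gamma'(x)=\frac1\pi\int_0^1\cos\varphi\,d\omega,\qquad \partial_\gamma g_\gamma(x)=\frac1\pi\int_0^1\frac{\lambda(\omega)}{\omega}\cos\varphi\,d\omega,$$

and $\lambda(\omega)/\omega\in L^2(0,1)$. This gives the bounds in (a). By Plancherel's theorem, it also shows that $\partial_\gamma g_\gamma$ and $g_\gamma-g_0$ are bounded in $L^2$, with Fourier transforms supported in $[-1,1]$. The last claim in (a) follows from Fubini's theorem, since convolution with $L$ fixes constants and sinusoids of frequency at most 1.

For (b), consider $\Lambda(\omega)=\frac1{2\pi}\mathrm{Log}\frac{1+\omega}{1-\omega}$. It is holomorphic in the upper half-plane, with imaginary part in $(0,\tfrac12)$. Its boundary values are $\lambda$ on $|\omega|<1$ and $\lambda+i/2$ on $|\omega|>1$.

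For $x>0$, integrate $e^{i\omega x+i\gamma\Lambda(\omega)}/\omega$ around a large half-disc indented at $0$ and $\pm1$. Because $e^{i\gamma\Lambda}$ is bounded, the arcs at $\pm1$ contribute nothing in the limit, and neither does the large arc, by Jordan's lemma. The arc at $0$ contributes $-i\pi$. Pairing $\omega$ with $-\omega$ gives

$$\int_0^1\frac{\sin\varphi}{\omega}\,d\omega+e^{-\gamma/2}\int_1^\infty\frac{\sin\varphi}{\omega}\,d\omega=\frac\pi2 .$$

Equivalently, $h_\gamma(x)=\pi^{-1}\int_1^\infty\omega^{-1}\sin\varphi\,d\omega$. Both sides change sign under $(x,\gamma)\mapsto(-x,-\gamma)$, so this also holds for $x<0$. The truncated integrals converge in $L^2$ to the inverse transform of the function stated in (b), which identifies $\mathcal Fh_\gamma$. The remaining bound follows from

$$\partial_\gamma h_\gamma=\tfrac12\mathrm{sgn}(x)\,h_\gamma-e^{\gamma\,\mathrm{sgn}(x)/2}\,\partial_\gamma g_\gamma.$$

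For (c), let $H_\gamma$ be the inverse transform of $\omega^{-2}e^{-i\gamma\lambda(\omega)}\mathbb 1\{|\omega|>1\}$. Then $H_\gamma'=-h_\gamma$ by (b), and the norm bounds are immediate. The Riemann–Lebesgue lemma gives the decay, uniformly in $\gamma$ because the transform depends continuously on $\gamma$ in $L^1$. Substituting $1/\omega=\tanh v$:

$$H_\gamma(0)=\frac1\pi\int_1^\infty\frac{\cos\{\gamma\lambda(\omega)\}}{\omega^2}\,d\omega=\frac1\pi\int_0^\infty\frac{\cos(\gamma v/\pi)}{\cosh^2v}\,dv=m(\gamma).$$

For (d), write $r_\gamma=h_0+(g_0-g_\gamma)$. The second term is orthogonal to $h_\gamma$, since their transforms have disjoint supports. Parseval's identity then gives $\int h_\gamma r_\gamma=\int h_\gamma h_0=H_\gamma(0)$. □

**Lemma 1.2** (Recovery of the thresholds)**.** *With probability tending to one, $\widehat J=J$ and $\max_j|\widehat c_j-c_j|\le2\Delta$.*

*Proof.* We have $EN_n\le Ck^{1/3}$ and $\sum_nEN_n=k$. Rosenthal's (1970) inequality for a binomial variable gives $E|N_n-EN_n|^{10}\le C\{EN_n+(EN_n)^5\}$. Therefore

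$$P\Big(\sup_n|N_n-EN_n|>k^{1/4}/3\Big)\le Ck^{7/3}k^{-5/2}\to0.$$

If bins $n-1,n,n+1$ contain no threshold, Hölder continuity gives $|EN_{n+1}-EN_{n-1}|\le Ck\Delta^{3/2}=C$. If bin $n$ contains $c_j$, this difference is instead $k^{1/3}|p_j^+-p_j^-|+O(1)$.

Hence, with probability tending to one, every bin containing a threshold is flagged, and only its two neighbors can also be flagged. Each run then has at most three bins and contains exactly one threshold. □

We work on this event from now on. Define

$$M_{jl}(\gamma)=\frac{T\eta_l}{k}\sum_{i:\,Z_i\in\mathcal C_l}h_\gamma\big(T(Z_i-c_j)\big),\qquad U_j(\gamma)=\sum_{l=0}^JM_{jl}(\gamma).$$

Let $\overline M_{jl}(\gamma)=M_{jl}(\gamma)-EM_{jl}(\gamma)$. Let $\widehat M_{jl}$ be $M_{jl}$ with estimated thresholds and cells in place of the true ones.

**Lemma 1.3** (The estimating equations)**.** *Uniformly for $\gamma$ in a bounded interval:*

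*(a) $EM_{jl}(\gamma)=\kappa f(c_j)m(\gamma)\big(\mathbb 1\{l=j\}-\mathbb 1\{l=j-1\}\big)+o(1)$.*

*(b) Under (B4), $|EU_j(\gamma)|\le\kappa/(\pi T\sqrt k)$.*

*(c) $\overline M_{jl}(\gamma)=O_p(\delta)$. If $\widetilde\gamma-\beta_j=o_p(1)$, then $\overline M_{jl}(\widetilde\gamma)-\overline M_{jl}(\beta_j)=o_p(\delta)$.*

*(d) $\widehat M_{jl}(\gamma)-M_{jl}(\gamma)=o_p(k^{-1/2})$.*

*Proof.* By Equation 1.1 and integration by parts,

$$\kappa^{-1}EM_{jl}(\gamma)=-\Big[H_\gamma\big(T(z-c_j)\big)f(z)\Big]_{c_l}^{c_{l+1}}+\int_{\mathcal C_l}H_\gamma\big(T(z-c_j)\big)f'(z)\,dz .$$

The integral is at most $T^{-1/2}\|H_\gamma\|_2\|f'\|_2$ in absolute value. By Lemma 1.1(c), a boundary term tends to zero unless it is evaluated at $c_j$. This proves (a).

Under (B4), $|\mathcal Ff(\omega)|\le e^{-\omega^2/2}$. The transform of $Th_\gamma(T(\cdot-c_j))$ vanishes on $[-T,T]$ and has modulus at most 1 elsewhere. Parseval's identity proves (b):

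$$|EU_j(\gamma)|=\kappa\left|\int Th_\gamma\big(T(z-c_j)\big)f(z)\,dz\right|\le\frac\kappa\pi\int_T^\infty e^{-\omega^2/2}d\omega\le\frac{\kappa}{\pi T\sqrt k}.$$

Since $p$ is bounded, Lemma 1.1(b) shows that $M_{jl}(\gamma)$ and $\partial_\gamma M_{jl}(\gamma)$ have variances at most $CT/k=C\delta^2$. Thus, for bounded $\varepsilon$,

$$E\sup_{|\gamma-\beta_j|\le\varepsilon}\big|\overline M_{jl}(\gamma)-\overline M_{jl}(\beta_j)\big|\le\int_{\beta_j-\varepsilon}^{\beta_j+\varepsilon}E\big|\partial_\gamma\overline M_{jl}(\gamma)\big|\,d\gamma\le C\varepsilon\delta,$$

which gives both claims in (c).

For (d), only $O_p(k\Delta)$ observations lie within $2\Delta$ of a threshold, and their summands are bounded. Every other observation keeps its cell and its side of each threshold, so its summand changes by at most $CT\Delta$, by Lemma 1.1(a). The total change is $O_p(T^2\Delta)=o_p(k^{-1/2})$. □

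**Corollary 1.1** (Linearization of the weights)**.** *Let $\gamma_1,\dots,\gamma_J$ be $O_p(1)$ and possibly data-dependent. With probability tending to one, Equation 1.2 has a unique solution, and it is positive. The relative errors $d_l=x_l/\eta_l-1$ are $o_p(1)$ and satisfy*

$$\kappa f(c_j)\,m(\gamma_j)\,(d_{j-1}-d_j)=U_j(\gamma_j)+o_p\big(\|d\|+k^{-1/2}\big).\tag{1.3}$$

*Proof.* Equation 1.2 reads $\sum_ld_l\widehat M_{jl}(\gamma_j)=-\sum_l\widehat M_{jl}(\gamma_j)$, with $d_J=0$. By Lemma 1.3, the right side is $-U_j(\gamma_j)+o_p(k^{-1/2})=o_p(1)$. The matrix on the left is within $o_p(1)$ of the matrix of

$$d\mapsto\big(\kappa f(c_j)m(\gamma_j)(d_j-d_{j-1})\big)_{j=1}^J.$$

That matrix is triangular and has an $O_p(1)$ inverse. All the claims follow. □

For the main theorems, define

$$B_j=\frac{E_Q\big[w(\widehat\theta-\mu)\mathbb 1\{Z>c_j\}\big]}{E_Q[w]},\qquad\text{so that }B_0=B_{J+1}=0.$$

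**Theorem 1.1** (Consistency of $\widehat\mu$)**.** *Under (B1)–(B3), $\widehat\eta_l\xrightarrow{p}\eta_l$ for every $l$, and $\widehat\mu\xrightarrow{p}\mu$. In particular, under (A1), $\widehat\mu$ is consistent for $E[\widehat\theta^*]$.*

*Proof.* Corollary 1.1 with $\gamma_j=0$ gives $\widetilde\beta_j\xrightarrow{p}\beta_j$. A second application gives $d_l=\widehat\eta_l/\eta_l-1\xrightarrow{p}0$. Now write

$$\widehat\mu-\mu=\frac{\sum_l(1+d_l)Y_l}{\sum_l(1+d_l)W_l},\qquad (Y_l,W_l)=\frac{\eta_l}{k}\sum_{i:\,Z_i\in\widehat{\mathcal C}_l}w_i\,\big(\widehat\theta_i-\mu,\ 1\big).\tag{1.4}$$

Replacing $\widehat{\mathcal C}_l$ by $\mathcal C_l$ changes these averages by at most a constant times

$$\mathcal E=\frac1k\sum_i|w_i|\,(1+|\widehat\theta_i|)\,\mathbb 1\Big\{\min_j|Z_i-c_j|\le2\Delta\Big\},$$

and $E\mathcal E\to0$ by dominated convergence. The law of large numbers and Equation 1.1 give

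$$Y_l\xrightarrow{p}\kappa E_Q[w]\,(B_l-B_{l+1}),\qquad W_l\xrightarrow{p}\kappa E_Q\big[w\mathbb 1\{Z\in\mathcal C_l\}\big].\tag{1.5}$$

The numerator in Equation 1.4 therefore tends to $0$, and the denominator to $\kappa E_Q[w]>0$. □

### 1.2. Limiting distribution and confidence intervals

We first compute the information carried by each jump (Lemma 1.4), and then obtain the limit law (Theorem 1.2). Define

$$I_j=\sqrt{p_j^-p_j^+}\;m(\beta_j),\qquad V=\sum_{j=1}^J\frac{B_j^2}{I_j}=\pi\sum_{j=1}^JB_j^2\;\frac{1/p_j^--1/p_j^+}{\log p_j^+-\log p_j^-}.\tag{1.6}$$

**Lemma 1.4** (Information in the jumps)**.** *For fixed $\alpha>0$:*

$$T\,E\big[r_{\beta_j}(\alpha T(Z-c_j))\;r_{\beta_{j'}}(\alpha T(Z-c_{j'}))\big]=\mathbb 1\{j=j'\}\,I_j/\alpha+o(1),$$

$$T\,E\big[\eta(Z)^2\,h_{\beta_j}(T(Z-c_j))\;h_{\beta_{j'}}(T(Z-c_{j'}))\big]=\mathbb 1\{j=j'\}\,\eta_{j-1}\eta_jI_j+o(1).$$

*Proof.* By Lemma 1.1(b), the functions $r_\gamma$ and $h_\gamma$ with $\gamma$ bounded lie in a compact subset of $L^2$, so their $L^2$ tails vanish uniformly.

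For $j=j'$, substitute $x=\alpha T(z-c_j)$. The density $p$ is bounded. For $x\ne0$ in a bounded set,

$$p\big(c_j+x/(\alpha T)\big)=\sqrt{p_j^-p_j^+}\,e^{\beta_j\mathrm{sgn}(x)/2}+o(1).$$

The first expression is therefore $\alpha^{-1}\sqrt{p_j^-p_j^+}\int h_{\beta_j}r_{\beta_j}+o(1)$, and Lemma 1.1(d) applies. The second claim follows because $\eta(z)h_{\beta_j}(T(z-c_j))=\sqrt{\eta_{j-1}\eta_j}\;r_{\beta_j}(T(z-c_j))$ almost everywhere on the two cells adjacent to $c_j$.

For $j\ne j'$, split the line midway between the two thresholds and apply the Cauchy–Schwarz inequality on each half. In each case one factor is bounded and the other is a vanishing tail. □

To estimate $V$, let $\widehat V=\sum_j\widehat B_j^2/\widehat I_j$, where

$$\widehat B_j=\frac{\sum_i\widehat\eta(Z_i)w_i(\widehat\theta_i-\widehat\mu)\mathbb 1\{Z_i>\widehat c_j\}}{\sum_i\widehat\eta(Z_i)w_i},\qquad \widehat I_j=\frac Tk\sum_{i:\,Z_i\in\widehat{\mathcal C}_j}r_{\widetilde\beta_j}\big(T(Z_i-\widehat c_j)\big).$$

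**Theorem 1.2** (Uniform asymptotic normality)**.** *Along any sequence of models in $\mathcal P_R$ with $V\to V_\infty$,*

$$\frac{\sqrt k}{(\log k)^{1/4}}\,(\widehat\mu-\mu)\xrightarrow{d}N(0,V_\infty),\qquad \widehat V-V\xrightarrow{p}0.$$

*Consequently, the coverage of $\widehat\mu\pm\Phi^{-1}(0.975)\,\delta\,\widehat V^{1/2}$ tends to $0.95$ uniformly over the models in $\mathcal P_R$ with $V\ge R^{-1}$.*

*Proof.* By passing to subsequences, we may assume that $J$ is constant and that $c_j$, $\beta_j$, $f(c_j)$, $\kappa$ and $B_j$ converge. Corollary 1.1 gives $\widetilde\beta_j-\beta_j=o_p(1)$. By Lemma 1.3(b) and (c),

$$U_j(\widetilde\beta_j)=U_j(\beta_j)-EU_j(\beta_j)+o_p(\delta).$$

The centered vector on the right, divided by $\delta$, is a sum of independent terms bounded by $C\delta\to0$. By Lemmas 1.3(b) and 1.4, its covariance matrix is $\mathrm{diag}(\eta_{j-1}\eta_jI_j)+o(1)$. The Lindeberg theorem therefore applies.

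Since $\kappa f(c_j)m(\beta_j)=\sqrt{\eta_{j-1}\eta_j}\,I_j$, Equation 1.3 gives $\|d\|=O_p(\delta)$ and

$$\Big(\sqrt{I_j}\,(\widehat\beta_j-\beta_j)/\delta\Big)_{j=1}^J\xrightarrow{d}N(0,\mathrm{Id}),\tag{1.7}$$

where we used $\widehat\beta_j-\beta_j=d_{j-1}-d_j+O_p(\delta^2)$.

Under (B4), the conditional density of $Z$ given $\sigma$ is bounded, and $|\widehat\theta|\le C\sigma$ near the thresholds. Hence $E\mathcal E\le C\Delta E_Q[|w|(1+\sigma)]\le C\Delta$, using $E_Q[w^2\sigma^2]\le E_Q[w^2\widehat\theta^2]\le R$. By Chebyshev's inequality, the errors in Equation 1.5 are then $O_p(k^{-1/2})$. Summing by parts in Equation 1.4 and using $\delta^2=o(k^{-1/2})$:

$$\widehat\mu-\mu=-\sum_{j=1}^JB_j(\widehat\beta_j-\beta_j)+O_p(k^{-1/2}).\tag{1.8}$$

Equations 1.7 and 1.8 give the limit law.

The same estimates give $\widehat B_j=B_j+O_p(\delta)$. Finally, Lemma 1.3 yields

$$\widehat I_j=e^{-\widetilde\beta_j/2}\,\widehat M_{jj}(\widetilde\beta_j)/\eta_j=e^{-\beta_j/2}\,p_j^+\,m(\beta_j)+o_p(1)=I_j+o_p(1).$$

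Uniform coverage follows because the sequence of models was arbitrary. □

The idea of learning about selection from jumps is not new. It underlies caliper tests (Gerber & Malhotra, 2008), and Andrews & Kasy (2019) observed that jumps identify a step selection function. The closest estimation result we know is that of Faridani (2026), on which Vu & Faridani (2026) build. With a different estimand in view, Faridani leaves the effect distribution unrestricted and estimates one ratio at a known threshold with a caliper, at the rate $k^{-1/3}$. Equation 1.7 improves this to $(\log k)^{1/4}k^{-1/2}$ and allows the thresholds to be unknown.

Other approaches learn about selection from normally distributed effects (Hedges, 1992; Cai et al., 2026), or from replications or independence of effects and standard errors (Andrews & Kasy, 2019). Theorem 1.2 uses none of these, and it applies even when all standard errors are equal.

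### 1.3. Optimality of the rate and the constant

We now construct models in which a change in selection is almost hidden by a change in the effect distribution (Lemma 1.5). These yield a lower bound matching Theorem 1.2 (Theorem 1.3).

Fix a model satisfying (B1) and (B4) in which $\sigma$ lies in a compact subinterval of $(0,\infty)$ and $E_Q[\theta^2\mid\sigma]$ is bounded. Let $w$ be bounded, with $E_Q[w]>0$. Let $G$ be the law of $(\theta,\sigma)$ under $Q$, and put

$$b_j(\sigma)=E_Q\big[(\widehat\theta-\mu)\mathbb 1\{Z>c_j\}\mid\sigma\big],\qquad a_j=B_j/I_j.$$

The neighborhood $\mathcal U_\varepsilon$ consists of the models $(G',\beta')$ that satisfy (B1) and (B4), have the same thresholds and the same interval for $\sigma$, and obey

$$\max_j|\beta_j'-\beta_j|\le\varepsilon,\qquad \int(1+\theta^2)\,d|G'-G|\le\varepsilon .$$

For small $\varepsilon$, it is contained in some $\mathcal P_R$. Over $\mathcal U_\varepsilon$, the quantities $B_j$, $I_j$ and $V$ converge uniformly to their central values as $\varepsilon\to0$.

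**Lemma 1.5** (A least favorable path)**.** *Suppose $V>0$ and fix $\alpha\in(0,1)$. There are models $P_{k,\tau}$ such that, for each fixed $\tau\in\mathbb R$:*

*(a) For every $\varepsilon>0$, $P_{k,\tau}\in\mathcal U_\varepsilon$ for all large $k$.*

*(b) Under $P_{k,0}$, the log-likelihood ratio of $P_{k,\tau}$ to $P_{k,0}$ for $k$ published studies is $\tau X_k-\tau^2V/(2\alpha)+o_p(1)$, where $X_k\xrightarrow{d}N(0,V/\alpha)$.*

*(c) $\mu(P_{k,\tau})=\mu-\tau\delta\{V+o(1)\}$.*

*If the central model satisfies (A1) and $\sum_ja_jb_j(\sigma)=V$ almost surely, then the $P_{k,\tau}$ can be chosen to satisfy (A1).*

*Proof.* Let $\nu$ be the law of $\sigma$ under $Q$, and let $G^\sigma$ be the conditional law of $\xi=\theta/\sigma$. All bounds below are uniform in $\sigma$.

*Making room for a perturbation.* Let $q(x)=\frac2\pi(1+x^2)^{-2}$, a centered density with finite variance. It satisfies the elementary bounds

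$$q(x-y)\le4(1+y^2)^2q(x),\quad q*q\le Cq,\quad C^{-1}q\le\phi*q\le Cq,\quad \phi+|\phi'|+|\phi''|\le Cq .$$

Put $\rho=T^{-3/4}$ and

$$q_\sigma=q*G^\sigma,\qquad G_0^\sigma=(1-\rho)G^\sigma+\rho\,q_\sigma,\qquad f_\sigma=\phi*G_0^\sigma.$$

Then $G_0^\sigma$ has the same mean as $G^\sigma$, and

$$\rho\,q_\sigma\le Cf_\sigma,\qquad f_\sigma+|f_\sigma'|+|f_\sigma''|\le Cq_\sigma,\qquad \int(f_\sigma')^2/f_\sigma\le1.\tag{1.9}$$

The last bound follows from the Cauchy–Schwarz inequality $(f_\sigma')^2\le f_\sigma\cdot\big((\phi')^2/\phi\big)*G_0^\sigma$.

*The perturbation.* Define a step function and its smooth approximation:

$$A(z)=\sum_ja_j\mathbb 1\{z>c_j\},\qquad \Gamma(z)=\sum_ja_j\,g_{\beta_j}\big(\alpha T(z-c_j)\big).$$

Each $r_{\beta_j}$ has a bounded antiderivative, by Lemma 1.1(c). Integration by parts therefore gives, for integrable $\psi$ of total variation $\mathrm{TV}(\psi)$,

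$$\left|\int(A-\Gamma)\psi\right|\le C\,\mathrm{TV}(\psi)/T.\tag{1.10}$$

Choose $\alpha'\in(\alpha,1)$ and a smooth, real, even $\chi$ that equals 1 on $[-\alpha,\alpha]$ and is supported in $[-\alpha',\alpha']$. Define Schwartz functions $L$ and $K$ by

$$\mathcal FL(\omega)=\chi(\omega/T),\qquad \mathcal FK(\omega)=\chi(\omega/T)\,e^{\omega^2/2}.$$

Then $\phi*K=L$, $\int K=1$ and $\int xK(x)\,dx=0$. Lemma 1.1(a) gives $L*\Gamma=\Gamma$. Bounding $(1-\partial_\omega^2)^2\mathcal FK$ in $L^1$ gives $|K|\le CT^5k^{\alpha'^2/2}q$.

Let $S(\sigma)$ be a function with $|S|\le C\rho$, to be chosen at the end, and set

$$v_\sigma=K*\big(\Gamma f_\sigma+S(\sigma)f_\sigma'\big),\qquad u(z,\sigma)=\frac{(\phi*v_\sigma)(z)}{f_\sigma(z)}.$$

By Equation 1.9, and because $\alpha'<1$,

$$\delta\,|v_\sigma|\le C\delta\,T^5k^{\alpha'^2/2}\,q_\sigma=o(\rho)\,q_\sigma.\tag{1.11}$$

We next show that $u$ is close to $\Gamma$. The mean value theorem and Equation 1.9 give

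$$|f_\sigma(z-y)-f_\sigma(z)|+|f_\sigma'(z-y)-f_\sigma'(z)|\le C|y|(1+y^2)^2q_\sigma(z).$$

By scaling, $\int|L(y)|\,|y|(1+y^2)^2dy\le C/T$. Since $L*\Gamma=\Gamma$ and $\int L=1$, it follows that

$$\big|L*(\Gamma f_\sigma)-\Gamma f_\sigma\big|+\big|L*f_\sigma'-f_\sigma'\big|\le Cq_\sigma/T.$$

Therefore

$$u=\Gamma+S\,\frac{f_\sigma'}{f_\sigma}+O\Big(\frac{q_\sigma}{Tf_\sigma}\Big).$$

By Equation 1.9, $u$ is uniformly bounded and

$$\int(u-\Gamma)^2f_\sigma\le C\rho^2+\frac{C}{\rho T^2}=o(1/T).\tag{1.12}$$

*The path.* Let $\bar u(\sigma)=\int v_\sigma=\int uf_\sigma$, which is bounded. For $t=\tau\delta$, define $P_{k,\tau}$ by taking $s$ to be a sufficiently small constant and

$$G_t^\sigma=(1+t\bar u)\,G_0^\sigma-t\,v_\sigma,\qquad d\nu_t\propto(1-t\bar u)\,d\nu,\qquad \beta_{j,t}=\beta_j+ta_j.$$

Each $G_t^\sigma$ has total mass one. By Equation 1.11, $|G_t^\sigma-G_0^\sigma|\le o(1)\,G_0^\sigma$, so $G_t^\sigma$ is a probability measure for large $k$. For smaller $k$, set $P_{k,\tau}=P_{k,0}$. Since also $\int(1+\xi^2)\,d|G_0^\sigma-G^\sigma|\le C\rho$, claim (a) holds.

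*The likelihood.* For one published study, the likelihood ratio is proportional to

$$(1-t\bar u)(1+t\bar u-tu)\,e^{tA}.$$

Put $\zeta=A-u$, and take expectations under $P_{k,0}$. The normalized ratio is then $1+t(\zeta-E\zeta)+R_t$, where $ER_t=0$ and $|R_t|\le Ct^2$.

Lemma 1.4 and Equation 1.12 give

$$TE\zeta^2\to\sum_ja_j^2I_j/\alpha=V/\alpha.$$

Equation 1.10 applied to the published density, together with Equation 1.12, gives $T(E\zeta)^2\to0$. Because $k\delta^2=T$ and $\zeta$ is bounded, the Lindeberg theorem shows that $X_k=\delta\sum_i(\zeta_i-E\zeta)\xrightarrow{d}N(0,V/\alpha)$.

Now expand the logarithm of the product of the $k$ ratios. The remainders $R_t$ sum to $O_p(\sqrt k\,t^2)=o_p(1)$. The sum of the squares $\{t(\zeta_i-E\zeta)+R_{t,i}\}^2$ has mean tending to $\tau^2V/\alpha$ and variance $O(t^2)$. The higher-order terms sum to $O_p(t)$. This proves (b).

*The mean.* Since $K$ has mass one and mean zero,

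$$D(\sigma):=\int(\sigma\xi-\mu)\,v_\sigma(\xi)\,d\xi=D_0(\sigma)-\sigma S(\sigma),\qquad D_0(\sigma)=\int(\sigma z-\mu)\,\Gamma(z)f_\sigma(z)\,dz.$$

The functions $(\sigma z-\mu)f_\sigma(z)$ have uniformly bounded variation. By Equation 1.10, replacing $\Gamma$ with $A$ changes $D_0$ by $O(1/T)$. Replacing $G_0^\sigma$ with $G^\sigma$ changes it by $O(\rho)$. Hence

$$D_0(\sigma)=\sum_ja_jb_j(\sigma)+O(\rho).$$

Write $\bar\theta(\sigma)=E_Q[\theta\mid\sigma]-\mu$, so that $\int w\bar\theta\,d\nu=0$. Along the path, the conditional mean of $\theta-\mu$ given $\sigma$ is $(1+t\bar u)\bar\theta-tD$. Therefore

$$\mu(P_{k,\tau})-\mu=\frac{\int w(1-t\bar u)\{(1+t\bar u)\bar\theta-tD\}\,d\nu}{\int w(1-t\bar u)\,d\nu}=-t\,\frac{\int wD\,d\nu}{\int w\,d\nu}+O(t^2).$$

With $S=0$, the last ratio tends to $\sum_ja_jB_j=V$. This proves (c).

For the final claim, choose instead $S=(D_0-V)/\sigma$, which is $O(\rho)$ by hypothesis. Then $D\equiv V$, and $\bar\theta\equiv0$ by (A1). The conditional mean of $\theta$ is exactly $\mu-tV$ for every $\sigma$, so both (A1) and (c) hold. □

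**Theorem 1.3** (Exact local minimax risk)**.** *Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$, and let $X\sim N(0,1)$. With the infimum taken over all estimators,*

$$\lim_{\varepsilon\to0}\liminf_{k\to\infty}\ \inf_{\widetilde\mu}\ \sup_{P\in\mathcal U_\varepsilon}E_P\,\ell\Big(\frac{\widetilde\mu-\mu(P)}{\delta}\Big)=\lim_{\varepsilon\to0}\limsup_{k\to\infty}\ \sup_{P\in\mathcal U_\varepsilon}E_P\,\ell\Big(\frac{\widehat\mu-\mu(P)}{\delta}\Big)=E\,\ell\big(\sqrt V\,X\big).$$

*Proof.* The second equality follows from Theorem 1.2 and the continuity of $V$. It remains to bound the first expression from below, which is trivial if $V=0$.

We use the Hájek–Le Cam minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that experiments indexed by $\tau\in\mathbb R$ have log-likelihood ratios $\tau X_k-\tau^2\mathcal I/2+o_p(1)$ under $\tau=0$, with $X_k\xrightarrow{d}N(0,\mathcal I)$. Suppose also that their estimands satisfy $(\mu_{k,\tau}-\mu_{k,0})/\delta\to\tau\dot\mu$. Then every sequence of estimators satisfies

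$$\sup_{\mathcal T\text{ finite}}\ \liminf_{k\to\infty}\ \max_{\tau\in\mathcal T}E_{k,\tau}\,\ell\Big(\frac{\widetilde\mu-\mu_{k,\tau}}{\delta}\Big)\ge E\,\ell\big(\dot\mu X/\sqrt{\mathcal I}\big).$$

Lemma 1.5 supplies such experiments, eventually inside $\mathcal U_\varepsilon$, with $\mathcal I=V/\alpha$ and $\dot\mu=-V$. The resulting bound is $E\,\ell(\sqrt{\alpha V}X)$. Letting $\alpha\uparrow1$ completes the proof. □

Thus, when $V>0$, no estimator is $\sqrt k$-consistent uniformly over a neighborhood. The lower bound holds the thresholds fixed, so not knowing them costs nothing to first order.

The second pass in Step 2 is needed to attain the constant. Repeating the variance calculation with $\gamma_j=0$ gives $\frac\pi2(1/p_j^-+1/p_j^+)$ in place of $1/I_j$. This is larger by the factor $(\beta_j/2)\coth(\beta_j/2)$, which is about 1.8 for a selection ratio of 30.

Several ingredients have precedents elsewhere. The frequency cutoff $\sqrt{\log k}$ and the rate $\delta$ are familiar from estimating the density of a normal mixture without selection (see Kim, 2014). Imaginary powers of $(1+\omega)/(1-\omega)$ are a classical tool for singular integral equations on an interval (Muskhelishvili, 1953). A logarithmic mean like the one in Equation 1.6 appears in the theory of orthogonal polynomials for weights with a jump (Foulquié Moreno et al., 2011; Danka, 2015).

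### 1.4. What mean-independence adds

Under (A1), all weights $w$ share one estimand, so $w$ can be chosen to reduce $V$. None of the proofs above required $w\ge0$. We now show that optimizing over signed weights captures everything that (A1) contributes to first order.

Suppose that the central model of Section 1.3 satisfies (A1), and let $\mathcal U_\varepsilon^\circ$ consist of the members of $\mathcal U_\varepsilon$ that satisfy (A1). With $b=(b_1,\dots,b_J)$, define

$$\mathcal A=\big\{E_Q[w(\sigma)b(\sigma)]:\ w\text{ bounded},\ E_Q[w]=1\big\},\qquad V^\circ=\min_{B\in\mathcal A}\ \sum_jB_j^2/I_j .$$

The set $\mathcal A$ is an affine subspace of $\mathbb R^J$. The minimum is therefore attained at some $B^\circ$, corresponding to a weight $w^\circ$.

**Theorem 1.4** (Exact local minimax risk under mean-independence)**.** *Let $J\ge1$.*

*(a) Theorem 1.3 holds with $\mathcal U_\varepsilon^\circ$ and $V^\circ$ in place of $\mathcal U_\varepsilon$ and $V$, when $\widehat\mu$ is computed with $w^\circ$.*

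*(b) If $b(\sigma)$ is almost surely constant, as it is when standard errors are equal, then $V=V^\circ>0$ for every $w$.*

*(c) If $\mathcal A=\mathbb R^J$, then for small $\varepsilon$ some estimator has error $O_p(k^{-1/2})$ uniformly over $\mathcal U_\varepsilon^\circ$.*

*In particular, under one-tailed selection ($J=1$), locally uniform $\sqrt k$-consistency is possible if and only if $b_1(\sigma)$ is not almost surely constant.*

*Proof.* For (a), take $w=w^\circ$, so that $V=V^\circ$ and $a_j=B_j^\circ/I_j$. The upper bound follows from Theorem 1.2, and the lower bound is trivial if $V^\circ=0$.

The first-order condition for the minimum is $a^\top B=a^\top B^\circ=V^\circ$ for all $B\in\mathcal A$. That is, $E_Q[w\,a^\top b]=V^\circ$ for every bounded $w$ of mean one, which forces $a^\top b(\sigma)=V^\circ$ almost surely. By the final claim of Lemma 1.5, the proof of Theorem 1.3 can then be carried out inside $\mathcal U_\varepsilon^\circ$.

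For (b), $\mathcal A$ is a single point. Its coordinates are $b_j=\mathrm{Cov}_Q(\widehat\theta,\mathbb 1\{\widehat\theta>c_j\sigma\}\mid\sigma)$, which are positive.

For (c), choose weights $w^{(0)},\dots,w^{(J)}$ whose vectors $B^{(n)}$ are affinely independent. They remain so, uniformly, on a small neighborhood. Compute $\widehat\mu^{(n)}$ and $\widehat B^{(n)}$ for each weight, and solve

$$\sum_n\widehat x_n=1,\qquad \sum_n\widehat x_n\widehat B^{(n)}=0.$$

Then $\widehat x=O_p(1)$. Since $\widehat\beta$ does not depend on $w$, Equation 1.8 gives

$$\sum_n\widehat x_n\widehat\mu^{(n)}-\mu=\sum_n\widehat x_n\big(\widehat B^{(n)}-B^{(n)}\big)^\top(\widehat\beta-\beta)+O_p(k^{-1/2})=O_p(\delta^2+k^{-1/2})=O_p(k^{-1/2}).$$

When $J=1$, $\mathcal A$ is a point if $b_1$ is constant and is the whole line otherwise. This proves the last statement. □

Part (c) exploits variation in precision across studies, in the spirit of the meta-study approach of Andrews & Kasy (2019). The weights in (a) and (c) depend on the center of the neighborhood, and we have not studied how to choose them from the data. The estimator in Theorems 1.1–1.3 involves no such choice.

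## 2. Computation and limitations

For one-tailed selection at a known threshold $c$, Step 2 has a closed form. Start from $\eta=1$ and apply the following update twice:

$$\eta\ \leftarrow\ \eta\;\frac{\sum_{i:\,Z_i>c}\big\{1-g_{\log\eta}(T(Z_i-c))\big\}}{\sum_{i:\,Z_i\le c}g_{\log\eta}(T(Z_i-c))}.$$

Then $\widehat\mu$ is Mathur and VanderWeele's corrected estimator, evaluated at the resulting value of $\eta$.

All of our guarantees are asymptotic, and we report no simulations. The remainder in Equation 1.8 is smaller than the leading term only by a factor of $(\log k)^{1/4}$, so the first-order interval may undercover in moderate samples. Detecting unknown thresholds also requires many studies. For small meta-analyses, sensitivity analysis over $\eta$ remains appropriate. The results assume independent studies, and they do not cover selection that varies smoothly with $Z$ or manipulation of the reported statistics.
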